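\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}

\title[ISS of bilinear systems]{Input-to-state stability of bilinear systems: a cascade criterion and its limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A bilinear system with bounded input operators and exponentially stable free dynamics is always integral input-to-state stable. We ask when it is input-to-state stable (ISS). For systems on Banach spaces which satisfy a compactness condition, and which have either complex inputs or input operators with real spectrum, we prove that this happens exactly when the system is a cascade, possibly a continuous one. For skew-symmetric input operators no effective criterion exists: already in a fixed finite dimension, ISS of systems with integer matrices is $\Pi_2$-complete. Moreover, the optimal gain of a ten-dimensional ISS system with real matrices can exceed any prescribed nondecreasing function at all large amplitudes.
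\end{abstract}

\maketitle

\section{Introduction}

Input-to-state stability (ISS) \cite{Son89} expresses in one estimate that a system is asymptotically stable and responds boundedly to bounded disturbances. Integral input-to-state stability (iISS) \cite{Son98} does the same for disturbances of finite energy. Both notions have become standard for evolution equations, see the survey \cite{MiP20}. For linear systems they agree, see \cite{APS26} for a recent result of this kind.

The simplest class in which they differ consists of the bilinear systems
\begin{equation}\label{sys}
\dot x(t)=Ax(t)+N_{u(t)}x(t)+Bu(t),\qquad x(t)\in X,\ u(t)\in U.
\end{equation}
Here $X$ and $U$ are Banach spaces, $A$ generates a $C_0$-semigroup $T$, the operator $B$ is bounded, and the bounded operator $N_v$ depends linearly and continuously on $v\in U$.

For this class iISS is well understood. Sontag \cite{Son98} in finite dimensions, and Mironchenko and Ito \cite{MiI16} in Banach spaces, proved that \eqref{sys} is iISS if and only if $T$ is exponentially stable. Unbounded input operators were treated in \cite{HJS22}, and ISS with respect to small inputs in \cite{CAI14}.

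Much less is known about ISS itself. It is remarked in \cite{MiI16} that bilinear systems rarely have this property. Converse Lyapunov theorems, see \cite{MiP20,BaM26}, do not tell which operators $A$ and $N_v$ qualify. Triangular and Lie-algebraic conditions for finite-dimensional switched systems \cite{AgL01} are sufficient for stability, but not necessary. We know of no necessary and sufficient condition for ISS of \eqref{sys} in terms of its operators, even in finite dimensions.

In this work we show that the answer depends on whether the input can rotate the state.

Suppose first that the inputs are complex, or that the input operators have real spectrum, or that they are compact and have no nonzero imaginary eigenvalue. Suppose also that a compactness condition holds. This condition covers all immediately compact semigroups, and arbitrary semigroups with finitely many compact input operators. Then \eqref{sys} is ISS if and only if $T$ is exponentially stable and the system is triangular with no input acting on the diagonal (Theorem~\ref{thm:cascade}). In particular, if some bounded input worsens the exponential decay rate at all, then some bounded input destroys exponential stability. Necessity comes from impulsive inputs and a Phragm\'en--Lindel\"of argument for the spectral radius. The use of subharmonicity to detect quasinilpotence is a classical method in Banach algebras \cite{Aup91}. The remaining implications rest on theorems of Turovskii and Shulman \cite{Tur99,ShT00}.

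For finitely many compact input operators, and hence in finite dimensions, this leaves only systems with imaginary eigenvalues. We show that these admit no effective characterization. For dissipative systems with skew-symmetric input matrices, integer entries and a fixed size, ISS is $\Pi_2$-complete (Theorem~\ref{thm:pi2}). ISS gains in this class can exceed any given computable function. With real entries they can exceed any nondecreasing function, already in dimension ten and under a fixed iISS estimate (Theorem~\ref{thm:gain}).

Undecidability is known for boundedness of matrix products \cite{BlT00}, for uniform stability of continuous-time switched linear systems \cite{USS27}, and for stability and global asymptotic stability of polynomial vector fields \cite{Kor26,SLL26}. Those problems have no input or a fixed finite set of modes. For a fixed bound on the input, exponential stability of a bilinear system with integer matrices always has a finite certificate \cite{MoP89}. Theorem~\ref{thm:pi2} shows that no complete class of verifiable certificates exists for ISS, or for its failure. Our proof uses Hooper's theorem as in \cite{BBK01}, and two alternating registers as in \cite{Bra95}.

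The paper is organized as follows. Section~\ref{sec:problem} introduces the stability notions. The cascade criterion is proved in Section~\ref{sec:cascade}, and skew-symmetric input operators are studied in Section~\ref{sec:gyro}. Section~\ref{sec:example} presents a five-dimensional system which is ISS exactly when a parameter is irrational. Conclusions are drawn in Section~\ref{sec:concl}, and two technical lemmas are proved in the Appendix.

We write $\R_+=[0,\infty)$ and $\N=\{0,1,2,\dots\}$. The algebra of bounded operators on $X$ is $L(X)$, and $r(S)$ is the spectral radius of $S\in L(X)$. An operator is quasinilpotent if $r(S)=0$. The growth bound of $T$ is $\omega_0$, and $|\cdot|$ is the Euclidean norm. The classes $\mathcal K$, $\mathcal K_\infty$ and $\mathcal{KL}$ of comparison functions have their usual meaning \cite{MiI16}.

\section{Problem formulation}\label{sec:problem}

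We consider mild solutions $\phi(t,x,u)$ of \eqref{sys} with initial state $x\in X$ and input $u\in L_\infty(\R_+,U)$, and write $\|u\|$ for the essential supremum norm.

\begin{definition}
System \eqref{sys} is \emph{ISS} if there are $\beta\in\mathcal{KL}$ and a gain $\gamma\in\mathcal K$ such that for all $x$, $u$ and $t\ge0$
\[
\|\phi(t,x,u)\|\le\beta(\|x\|,t)+\gamma(\|u\|).
\]
It is \emph{iISS} if this holds with the last term replaced by $\gamma_1\big(\int_0^t\gamma_2(\|u(s)\|)\,ds\big)$ for some $\gamma_1\in\mathcal K_\infty$ and $\gamma_2\in\mathcal K$.
\end{definition}

Bounded continuous inputs, as used in \cite{MiI16}, give the same notions. Indeed, on a finite interval every input is an almost everywhere limit of continuous inputs with the same bound, and the corresponding solutions converge.

Let $\Phi_u(t,s)$ be the transition operator of the homogeneous system
\begin{equation}\label{hom}
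\dot x(t)=Ax(t)+N_{u(t)}x(t),
\end{equation}
and put $\Phi_u(t)=\Phi_u(t,0)$. It satisfies
\begin{equation}\label{voc}
\Phi_u(t)x=T(t)x+\int_0^tT(t-s)N_{u(s)}\Phi_u(s)x\,ds,
\end{equation}
and iteration of \eqref{voc} gives its Dyson series. A product of transition operators is the transition operator of the concatenated input.

The following elementary fact shows that ISS does not depend on $B$ and is not affected by complexification of $X$.

\begin{proposition}\label{prop:iss}
The following statements are equivalent.
\begin{enumerate}
\item[(i)] System \eqref{sys} is ISS.
\item[(ii)] For every $R>0$ there is $t>0$ with $\sup_{\|u\|\le R}\|\Phi_u(t)\|<1$.
\item[(iii)] For every $R>0$ there are $M(R),\lambda(R)>0$ such that $\|\Phi_u(t)\|\le M(R)e^{-\lambda(R)t}$ whenever $\|u\|\le R$ and $t\ge0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Assume (i). Since $\Phi_u(t)x=\phi(t,x,u)-\phi(t,0,u)$, we have $\rho\|\Phi_u(t)\|\le\beta(\rho,t)+2\gamma(R)$ for all $\rho>0$ and $\|u\|\le R$. Taking $\rho=4\gamma(R)$ and $t$ large gives (ii). Iterating (ii) and using Gronwall's inequality gives (iii).

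Assume (iii). We may take $M$ and $1/\lambda$ continuous and nondecreasing on $\R_+$. With $R=\|u\|$, variation of constants yields
\[
\|\phi(t,x,u)\|\le M(R)e^{-\lambda(R)t}\|x\|+\|B\|\,R\,M(R)/\lambda(R).
\]
The first term is at most $M(\|x\|)e^{-\lambda(\|x\|)t}\|x\|$ if $R\le\|x\|$, and at most $RM(R)$ otherwise. This proves (i).
\end{proof}

\section{Cascade characterization of ISS}\label{sec:cascade}

In this section $X$ is complex, and a real state space is replaced by its complexification. The space $U$ is real unless stated otherwise.

\begin{assumption}\label{ass:comp}
For every $t>0$ the set $\{T(t)N_vx:\|x\|\le1,\ \|v\|\le1\}$ is relatively compact.
\end{assumption}

This holds if $T(t)$ is compact for $t>0$, as for parabolic equations on bounded domains. It also holds for any semigroup if $\dim U<\infty$ and all $N_v$ are compact.

\begin{assumption}\label{ass:rot}
One of the following holds.
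\begin{enumerate}
\item[(a)] $U$ is a complex space and $v\mapsto N_v$ is complex linear.
\item[(b)] $U$ is the closed linear span of those $v$ for which $N_v$ either has real spectrum, or is compact and has no nonzero purely imaginary eigenvalue.
\end{enumerate}
\end{assumption}

Self-adjoint operators, multiplications by real functions and nilpotent operators all have real spectrum.

A \emph{complete chain} is a family $\mathcal C$ of closed subspaces of $X$ which is totally ordered by inclusion, contains $\{0\}$ and $X$, and is closed under arbitrary intersections and closed spans. For $Y\in\mathcal C$ let $Y_-\in\mathcal C$ be the closed span of the members of $\mathcal C$ properly contained in $Y$, with $\{0\}_-=\{0\}$.

\begin{definition}
System \eqref{sys} is a \emph{cascade} if there is a complete chain $\mathcal C$ such that
\[
T(t)Y\subset Y,\qquad N_vY\subset Y_-\qquad\forall\,Y\in\mathcal C,\ t\ge0,\ v\in U.
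\]
\end{definition}

In finite dimensions this means that, in a suitable basis, $A$ is block upper triangular and all $N_v$ are strictly block upper triangular. In infinite dimensions the chain may have continuous parts.

\begin{theorem}\label{thm:cascade}
Under Assumptions~\ref{ass:comp} and~\ref{ass:rot} the following statements are equivalent.
\begin{enumerate}
\item[(i)] System \eqref{sys} is ISS.
\item[(ii)] $\omega_0<0$, and all the operators
\begin{equation}\label{word}
T(t_k)N_{v_k}\cdots T(t_1)N_{v_1},\qquad k\ge1,\ t_j>0,\ v_j\in U,
\end{equation}
are quasinilpotent.
\item[(iii)] $\omega_0<0$, and \eqref{sys} is a cascade.
\item[(iv)] $\omega_0<0$, and for all $\omega>\omega_0$ and $R>0$ there is $M$ such that $\|\Phi_u(t)\|\le Me^{\omega t}$ whenever $\|u\|\le R$ and $t\ge0$.
\end{enumerate}
In (ii) it suffices to take the $v_j$ from any subset of $U$ with dense linear span.
\end{theorem}

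We use four known results on operators in complex Banach spaces.
\begin{enumerate}
\item[(F1)] If $F:\C\to L(X)$ is entire, then $\log r(F(\cdot))$ is subharmonic or identically $-\infty$ (Vesentini). The spectral radius is norm continuous on the compact operators. See \cite[Section 3.4]{Aup91}.
\item[(F2)] A multiplicative semigroup of compact quasinilpotent operators on a space of dimension greater than one has a nontrivial closed invariant subspace \cite{Tur99}.
\item[(F3)] A compact operator which maps every member $Y$ of a complete chain into $Y_-$ is quasinilpotent. This is Ringrose's theorem \cite[Section 7.2]{RaR00}, applied to a maximal refinement of the chain.
\item[(F4)] Let $\mathcal M$ be a norm precompact set of compact operators, all of whose finite products are quasinilpotent. Then
\begin{equation}\label{jqn}
\lim_{l\to\infty}\ \sup_{K_1,\dots,K_l\in\mathcal M}\|K_l\cdots K_1\|^{1/l}=0.
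\end{equation}
This is a case of the Berger--Wang formula for compact operators \cite{ShT00}.
\end{enumerate}

Our families of operators need not be norm precompact, so we need a variant of these facts. A set $\mathcal M\subset L(X)$ is \emph{collectively compact} if $\{Kx:K\in\mathcal M,\ \|x\|\le1\}$ is relatively compact.

\begin{lemma}\label{lem:cc}
Let $\mathcal M$ be collectively compact.
\begin{enumerate}
\item[(a)] If $K_j\in\mathcal M$ and $K_j\to K$ strongly, then $r(K_j)\to r(K)$.
\item[(b)] If all finite products of elements of $\mathcal M$ are quasinilpotent, then \eqref{jqn} holds.
\end{enumerate}
\end{lemma}

Part (a) is classical \cite{Ans71}. Both parts are proved in Section~\ref{app:cc}.

\begin{proof}[Proof of Theorem~\ref{thm:cascade}]
For a set $U_0\subset U$ with dense span, let (ii$'$) denote statement (ii) with all $v_j\in U_0$. Clearly (ii) implies (ii$'$), and (iv) implies (i) by Proposition~\ref{prop:iss}.

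\emph{(i) $\Rightarrow$ (ii$'$) for a suitable $U_0$.} In case (a) of Assumption~\ref{ass:rot} let $U_0=U$. In case (b) let $U_0$ be the spanning set described there. Fix $t_j>0$ and $v_j\in U_0$, and define the entire function
\[
F(z)=T(t_k)\big(e^{zN_{v_k}}-I\big)\cdots T(t_1)\big(e^{zN_{v_1}}-I\big).
\]
Its values are compact by Assumption~\ref{ass:comp}. We claim that
\begin{equation}\label{bound}
r(F(z))\le2^k
\end{equation}
for all real $z$, and in case (a) for all complex $z$.

Fix such a $z$. For $0<h\le1$ let $E_j^h(t)$ be the transition operator for the constant input $zv_j/h$, and put
\[
F_h=T(t_k)\big(E_k^h(h)-T(h)\big)\cdots T(t_1)\big(E_1^h(h)-T(h)\big).
\]
The power $F_h^l$ is a signed sum of $2^{kl}$ transition operators, whose inputs are bounded by a number $R$ independent of $l$. Proposition~\ref{prop:iss} gives $\|F_h^l\|\le2^{kl}M(R)$. Hence $r(F_h)\le2^k$.

After rescaling time, the Dyson series reads
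\[
E_j^h(h)=\sum_{l\ge0}z^l\int_{0<s_1<\dots<s_l<1}T(h(1-s_l))N_{v_j}\cdots T(h(s_2-s_1))N_{v_j}T(hs_1)\,ds,
\]
where the term with $l=0$ is $T(h)$. By dominated convergence $E_j^h(h)\to e^{zN_{v_j}}$ strongly as $h\to0$. By Gronwall's inequality the operators $E_j^h(hs)$ are bounded uniformly in $h\in(0,1]$ and $s\in[0,1]$. Thus $F_h\to F(z)$ strongly. Furthermore, \eqref{voc} gives
\[
T(t_k)\big(E_k^h(h)-T(h)\big)x=z\int_0^1T(h(1-s))\,T(t_k)N_{v_k}E_k^h(hs)x\,ds.
\]
For $x$ in a bounded set the integrand stays in a compact set independent of $h$, by Assumption~\ref{ass:comp} and strong continuity of $T$. Closed convex hulls of compact sets are compact, so $\{F_h\}$ is collectively compact. Now \eqref{bound} follows from Lemma~\ref{lem:cc}(a).

Next we extend \eqref{bound} to all $z\in\C$ in case (b). We first note that every $N_v$ with $v\in U_0$ has real spectrum. Indeed, let $N_v$ be compact without nonzero imaginary eigenvalues. Then $T(t)(e^{zN_v}-I)\to e^{zN_v}-I$ in norm as $t\to0$. So \eqref{bound} with $k=1$ gives $r(e^{zN_v}-I)\le2$ for all real $z$. Hence all eigenvalues of $N_v$ are purely imaginary, and its spectrum is $\{0\}$.

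It follows that $r(e^{\pm iN_{v_j}})=1$. Therefore $p(z)=\log r(F(z))$ satisfies, for every $\eps>0$ and with suitable constants,
\[
p(z)\le c(1+|z|),\qquad p(s)\le k\log2,\qquad p(is)\le c_\eps+\eps|s|\qquad(z\in\C,\ s\in\R).
\]
We apply the Phragm\'en--Lindel\"of principle \cite[Section 2.3]{Ran95} to $p(z)-\eps|\operatorname{Im}z|$, which is subharmonic in the upper and in the lower half-plane. This function grows at most linearly and is bounded above on both axes, so it is bounded above in each quadrant. Being bounded above in each of the two half-planes, it is at most its supremum $\le k\log2$ over the real axis. Letting $\eps\to0$ gives \eqref{bound} on $\C$.

In both cases $\log r(F(\cdot))$ is bounded above on $\C$, and so it is constant by Liouville's theorem for subharmonic functions. Since $F(0)=0$, we get $r(F(z))=0$ for all $z$. As $z\to0$, the operators $z^{-k}F(z)$ converge in norm to \eqref{word}, which is therefore quasinilpotent by (F1).

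\emph{(ii$'$) for any $U_0$ $\Rightarrow$ (iii).} Let $\mathcal S$ be the semigroup generated by the operators $T(t)$ and $T(t)N_vT(s)$ with $t,s>0$ and $v\in U_0$. The products containing at least one factor $N_v$ form an ideal $\mathcal W$ of $\mathcal S$. Its elements are compact. They are quasinilpotent by (ii$'$) and the identity $r(S_1S_2)=r(S_2S_1)$.

By Zorn's lemma there is a maximal chain $\mathcal C$ of closed $\mathcal S$-invariant subspaces, and it is complete. Let $Y\in\mathcal C$ with $Y\ne Y_-$. By maximality, the action of $\mathcal S$ on $Z=Y/Y_-$ has no nontrivial closed invariant subspace.

Suppose that $\mathcal W$ does not act as zero on $Z$. Its common kernel in $Z$ is closed and $\mathcal S$-invariant, hence trivial. So for $0\ne\zeta\in Z$ the closed span of $\mathcal W\zeta$ is nonzero and $\mathcal S$-invariant, hence equal to $Z$. Thus $\mathcal W$ has no nontrivial closed invariant subspace in $Z$, and $\dim Z=1$ by (F2). But a quasinilpotent operator in dimension one is zero, a contradiction.

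We conclude that $T(t)N_vT(s)Y\subset Y_-$ for all $Y\in\mathcal C$. Letting $t,s\to0$ gives $N_vY\subset Y_-$ for $v\in U_0$, and then for all $v\in U$.

\emph{(iii) $\Rightarrow$ (ii) and (iv).} Let $\mathcal N$ be the set of operators which map each $Y\in\mathcal C$ into $Y_-$. It is a strongly closed algebra, contains all $N_v$, and is stable under multiplication by $T(t)$ on either side. Its compact elements are quasinilpotent by (F3). This proves (ii).

Fix $R>0$ and $\omega_0<\mu<\omega$. For $\|u\|\le R$ put $K_u=\Phi_u(1)-T(1)$. The Dyson series shows that $K_u\in\mathcal N$. The family $\{K_u\}$ is collectively compact. To see this, split the integral in \eqref{voc}, with $t=1$ and $\|x\|\le1$, at $s=1-\delta$. The first part lies in a compact set independent of $u$ and $x$ by Assumption~\ref{ass:comp}, and the second part is uniformly $O(\delta)$. Since $e^{-\mu j}\|T(j)\|\to0$, the set
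\[
\mathcal M=\{e^{-\mu(j+1)}T(j)K_u:\ j\in\N,\ \|u\|\le R\}\subset\mathcal N
\]
is collectively compact too. By Lemma~\ref{lem:cc}(b), for each $\eps>0$ the products of $l$ elements of $\mathcal M$ have norm at most $c_\eps\eps^l$.

For $n\in\N$ the operator $\Phi_u(n)$ is a product of $n$ factors $T(1)+K_{u_j}$, where the $u_j$ are shifts of $u$. On expanding it, each term with $l$ factors $K_{u_j}$ equals $e^{\mu n}$ times a product of $l$ elements of $\mathcal M$ and one operator $e^{-\mu j}T(j)$. Hence
\[
\|\Phi_u(n)\|\le c'_\eps e^{\mu n}\sum_{l=0}^n\binom nl\eps^l=c'_\eps\big((1+\eps)e^\mu\big)^n.
\]
Choose $\eps$ with $(1+\eps)e^\mu\le e^\omega$. Gronwall's inequality between integer times then gives (iv).
\end{proof}

In two situations the criterion becomes completely explicit.

\begin{corollary}\label{cor:fin}
Let $\dim X=n<\infty$ and let Assumption~\ref{ass:rot} hold. Then \eqref{sys} is ISS if and only if $A$ is Hurwitz and every product of $n$ factors $A^jN_v$, with $0\le j<n$ and $v\in U$, vanishes. In this case it has a gain $\gamma(R)=cR(1+R)^{n-1}$.
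\end{corollary}

\begin{proof}
In a cascade these products vanish. Conversely, if they vanish, then the operators \eqref{word} are nilpotent by the Cayley--Hamilton theorem. The Dyson series of a cascade has at most $n$ nonzero terms. So Proposition~\ref{prop:iss}(iii) holds with $M(R)=c(1+R)^{n-1}$ and constant $\lambda$, and the proof of that proposition gives the gain.
\end{proof}

\begin{corollary}
Let $T$ be any exponentially stable $C_0$-semigroup on a real Banach space $X$, and let $N_vx=\sum_{i=1}^mv_ic_i(x)b_i$, where $v\in\R^m$, $b_i\in X$ and $c_i\in X^*$. Draw an arrow $i\to j$ if $c_j(T(t)b_i)\ne0$ for some $t>0$. Then \eqref{sys} is ISS if and only if this graph has no loop and no directed cycle.
\end{corollary}

\begin{proof}
Both assumptions hold. If the $v_j$ are basis vectors, then \eqref{word} has rank at most one, and its trace is a product of numbers $c_j(T(t)b_i)$ along a closed path, with an independent time for each factor.
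\end{proof}

\begin{remark}
The input operators of a cascade need not be quasinilpotent. The equation $x_t=x_{ll}-x+u(t)e^{il}x$ in $L_2$ of the circle, with complex $u$, has a unitary input operator. It is a cascade with respect to the Fourier basis, and hence ISS.

Neither assumption can be omitted from Theorem~\ref{thm:cascade}. If $S$ is the backward shift on $\ell_2$, then $\dot x=-x+uSx$ with complex $u$ is a cascade, but it is unstable for $u\equiv4$. If $J\ne0$ is a real skew-symmetric matrix, then $\dot x=-x+uJx$ with real $u$ is ISS, but it is not a cascade.
\end{remark}

\begin{remark}
Exact bilinearity matters as well. In \cite[Section 5]{MiI16} the equation
\[
x_t=cx_{ll}+\frac{xu}{1+|l-1|x^2},\qquad x(0,t)=x(L,t)=0,
\]
with $c>0$, $X=L_2(0,L)$ and the supremum norm on input values, is expected not to be ISS for $L\ge1$. Its bilinear counterpart $x_t=cx_{ll}+xu$ is indeed not ISS. The equation itself, however, is ISS for every $L$, with a linear gain. The nonlinear term is bounded by $|u|/(2\sqrt{|l-1|})$, so its $L_1$-norm is at most a constant times $\|u\|$. The norm of $T(t):L_1\to L_2$ is $O(t^{-1/4}e^{-\lambda t})$ for some $\lambda>0$, which is integrable, and variation of constants gives the claim.
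\end{remark}

\section{ISS of gyroscopic systems}\label{sec:gyro}

From now on $X=\R^n$, $U=\R^m$ and $N_v=\sum_iv_iN_i$. Corollary~\ref{cor:fin} applies unless some $N_i$ has a nonzero imaginary eigenvalue. We turn to the simplest systems for which this happens.

\subsection{Lossless solutions}

\begin{definition}
System \eqref{sys} is \emph{gyroscopic} if $A+A^T\le0$ and $N_i^T=-N_i$ for all $i$. A nonzero solution of \eqref{hom} is \emph{lossless} on an interval if $(A+A^T)x(t)=0$ there.
\end{definition}

For a gyroscopic system, solutions of \eqref{hom} satisfy $\frac{d}{dt}|x|^2=x^T(A+A^T)x\le0$. So the lossless solutions are the nonzero solutions of constant norm. The next lemma is an invariance argument familiar from switched systems, cf.\ \cite{BJN16}.

\begin{lemma}\label{lem:loss}
A gyroscopic system is ISS if and only if no bounded input admits a lossless solution on $\R_+$. The matrix $A$ is Hurwitz if the input $u=0$ admits none.
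\end{lemma}

\begin{proof}
A lossless solution on $\R_+$ with bounded input contradicts Proposition~\ref{prop:iss}(iii). Conversely, let Proposition~\ref{prop:iss}(ii) fail for some $R$. Then there are inputs $\|u_j\|\le R$ and solutions $x_j$ with $|x_j(0)|=1$ and $1-1/j\le|x_j|\le1$ on $[0,j]$. The $x_j$ are uniformly Lipschitz. Along a subsequence, $u_j\to u$ weak$^*$ and $x_j\to x$ locally uniformly. The limit solves \eqref{hom} with input $u$, and $|x|\equiv1$.

Finally, $A$ has no eigenvalue with positive real part. An eigenvalue on the imaginary axis would give a nonzero periodic or constant solution for $u=0$, and such a solution is lossless.
\end{proof}

To measure gains we add a disturbance $d(t)\in\R^n$ and consider
\begin{equation}\label{dist}
\dot x=Ax+N_ux+d.
\end{equation}
This system has the form \eqref{sys} with input $(u,d)$, and it is ISS exactly when \eqref{sys} is. Define
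\[
\Gamma(R)=\sup\{|x(t)|:\ x\text{ solves \eqref{dist}},\ x(0)=0,\ \|u\|\le R,\ \|d\|\le1,\ t\ge0\}.
\]
Every ISS gain of \eqref{dist} satisfies $\gamma(R+1)\ge\Gamma(R)$. If $x_*$ is a lossless solution of unit norm, then $tx_*(t)$ solves \eqref{dist} with $d=x_*$. Therefore
\begin{equation}\label{gainlow}
\text{a lossless solution on $[0,\tau]$ with $\|u\|\le R$ implies }\Gamma(R)\ge\tau.
\end{equation}

\subsection{Realization of polynomial recurrences}

The requirement that no energy be lost can force the input to be a function of the state. In this way any polynomial recurrence can be placed inside a bilinear system.

\begin{proposition}\label{prop:real}
Let $G(e,a,a')$ be a polynomial with integer coefficients in $e\in\R$ and $a,a'\in\R^\nu$. There are integer matrices $A_0,A_1,N_1,\dots,N_m$ and $c\in\N$ such that for every $e$ the system
\[
\Sigma_e:\qquad\dot x=\Big(A_0+eA_1+\sum_{i=1}^mu_iN_i\Big)x
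\]
has the following properties.
\begin{enumerate}
\item[(a)] It is gyroscopic, and $A_0+eA_1$ is Hurwitz.
\item[(b)] It is ISS if and only if no bounded sequence $(a_j)_{j\in\N}$ satisfies
\begin{equation}\label{rec}
G(e,a_j,a_{j+1})=0\quad\text{for all }j.
\end{equation}
\item[(c)] If $a_0,\dots,a_{L+1}$ satisfy \eqref{rec} and $|e|,|a_j|\le\rho$, then $\Gamma(c(1+\rho)^c)\ge L$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: differential-algebraic equations.} Consider scalar unknowns $\hat e,z_1,z_2,g_1,g_2,\eta_1,\eta_2$ and vector unknowns $a,b,w_1,w_2\in\R^\nu$, subject to
\begin{equation}\label{dae}
\begin{gathered}
\hat e=e,\qquad\dot z_1=-z_2,\qquad\dot z_2=z_1,\qquad z_1^2+z_2^2=1,\qquad g_1^2-g_2^2=z_2^3,\\
\dot a=w_1,\qquad\dot b=w_2,\qquad g_1w_1=0,\qquad g_2w_2=0,\\
G(\hat e,b,a)=(1-z_1)\eta_1,\qquad G(\hat e,a,b)=(1+z_1)\eta_2.
\end{gathered}
\end{equation}
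By a solution we mean bounded Lipschitz functions satisfying \eqref{dae} almost everywhere. The equations without derivatives then hold everywhere.

Take a solution on $\R_+$. After a forward shift of time, $(z_1,z_2)=(\cos t,\sin t)$. Where $\sin t>0$ we have $g_1\ne0$, so $a$ is frozen. Where $\sin t<0$, the variable $b$ is frozen. Moreover, $G(e,b,a)=0$ at even multiples of $\pi$, and $G(e,a,b)=0$ at odd multiples. Hence
\[
b(0),\quad a(0)=a(\pi),\quad b(\pi)=b(2\pi),\quad a(2\pi)=a(3\pi),\quad\dots
\]
is a bounded solution of \eqref{rec}.

Conversely, let $(a_j)$ be a bounded solution of \eqref{rec}. Fix a smooth $\chi:[0,\pi]\to[0,1]$ equal to $0$ near $0$ and to $1$ near $\pi$. Put
\[
(z_1,z_2)=(\cos t,\sin t),\qquad g_1=\max(z_2,0)^{3/2},\qquad g_2=\max(-z_2,0)^{3/2}.
\]
On $[j\pi,(j+1)\pi]$ let the frozen variable ($a$ for even $j$, and $b$ for odd $j$) equal $a_{j+1}$, and let the other one equal $a_j+\chi(t-j\pi)(a_{j+2}-a_j)$. Then $G(e,b,a)$ vanishes in a neighborhood of fixed size of each zero of $1-z_1$. The same holds for $G(e,a,b)$ and $1+z_1$. So \eqref{dae} defines bounded Lipschitz functions $w_1,w_2,\eta_1,\eta_2$, and we obtain a solution on $\R_+$.

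A finite sequence as in (c) gives in the same way a solution on $[0,L\pi]$. Its supremum and Lipschitz constant are bounded by a polynomial in $\rho$ independent of $L$.

\emph{Step 2: quadratic equations.} Introducing successively new unknowns for products of old ones, we rewrite \eqref{dae} as a system for one vector $\xi\in\R^k$:
\begin{equation}\label{quad}
h_i+f_i^T\xi+\xi^TH_i\xi+l_i^T\dot\xi=0,\qquad i=1,\dots,\kappa.
\end{equation}
Here $h_1=-e$, and all other coefficients are integers independent of $e$. Bounded Lipschitz solutions of \eqref{dae} and \eqref{quad} correspond to each other, and polynomial bounds are preserved.

\emph{Step 3: the bilinear system.} Let $\hat x=(x_0,x')\in\R\times\R^k$ and $u=(p,q,s)\in\R^k\times\R^k\times\R$. Define matrices $S(u)$ and $D(u)$, affine in $u$, by
\[
S(u)\hat x=\begin{pmatrix}-q^Tx'\\x_0q\end{pmatrix},\qquad
D(u)\hat x=\begin{pmatrix}x'-x_0p\\x_0s-q^Tx'\\\big(h_ix_0+f_i^Tx'+p^TH_ix'+l_i^T(x_0q+sx')\big)_{i\le\kappa}\end{pmatrix}.
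\]
Let $\Sigma_e$ be the system with state $(\hat x,y)$ given by
\[
\frac{d\hat x}{dt}=S(u)\hat x-D(u)^Ty,\qquad\frac{dy}{dt}=D(u)\hat x-y.
\]
It has the required form, and it is gyroscopic because $S(u)$ is skew-symmetric. Its lossless solutions are those with $y=0$, $\hat x\ne0$ and
\begin{equation}\label{zero}
\frac{d\hat x}{dt}=S(u)\hat x,\qquad D(u)\hat x=0\qquad\text{almost everywhere}.
\end{equation}

Suppose that \eqref{zero} holds with $\hat x\ne0$ and bounded $u$. Then $|x'|\le\|u\||x_0|$ and $|\hat x|$ is constant, so $|x_0|$ is bounded away from zero. Thus $\xi=x'/x_0$ is bounded and Lipschitz. From \eqref{zero} we get $p=\xi$, $s=q^T\xi$ and $\dot\xi=q+s\xi$. The last block of $D(u)\hat x=0$, divided by $x_0$, is then \eqref{quad}.

Conversely, let $\xi$ be a bounded Lipschitz solution of \eqref{quad}, and put
\[
p=\xi,\qquad q=(I+\xi\xi^T)^{-1}\dot\xi,\qquad s=q^T\xi,\qquad\hat x=\frac{(1,\xi)}{\sqrt{1+|\xi|^2}}.
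\]
Then $\dot\xi=q+s\xi$ and $\xi^T\dot\xi=(1+|\xi|^2)s$. Consequently $\dot x_0=-sx_0=-q^Tx'$ and $\dot x'=x_0q$, and \eqref{zero} holds. Since $|q|\le|\dot\xi|$, the input is bounded by a polynomial in the bounds for $\xi$ and $\dot\xi$.

Now (b) follows from Lemma~\ref{lem:loss}, and (c) follows from \eqref{gainlow}. For $u=0$ a lossless solution would give $\xi=p=0$, which contradicts $z_1^2+z_2^2=1$. So Lemma~\ref{lem:loss} also gives (a).
\end{proof}

\subsection{Complexity of ISS}

Fix a standard numbering of programs. A set is $\Pi_2$ if it has the form $\{e:\forall j\,\exists k\ Q(e,j,k)\}$ with $Q$ decidable. It is $\Pi_2$-complete if, in addition, every $\Pi_2$ set reduces to it by a computable map. The set of programs which halt on every input is $\Pi_2$-complete. Neither a $\Pi_2$-complete set nor its complement is recursively enumerable. For these facts and the recursion theorem see \cite{Rog67}.

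A configuration of a Turing machine consists of any internal state, a head position and any two-sided infinite tape. It is \emph{immortal} if the machine never halts when started from it. We use Hooper's reduction \cite{Hoo66}: from $e,j\in\N$ one can compute a one-tape Turing machine $H(e,j)$ which has an immortal configuration if and only if program $e$ does not halt on input $j$.

\begin{lemma}\label{lem:tm}
There are a polynomial $G(e,a,a')$ with integer coefficients and a computable function $\rho:\N^2\to\N$ with the following properties for all $e\in\N$.
\begin{enumerate}
\item[(a)] If \eqref{rec} has an infinite solution, then $H(e,j)$ has an immortal configuration for some $j\in\N$.
\item[(b)] If $H(e,j)$ runs for $L\le\infty$ steps from some configuration, then \eqref{rec} has a solution with $L+1$ terms, all of norm at most $\rho(e,j)$.
\end{enumerate}
\end{lemma}

The proof is given in Section~\ref{app:tm}.

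\begin{theorem}\label{thm:pi2}
There are $n,m\in\N$ and integer $n\times n$ matrices $A_0,A_1,N_1,\dots,N_m$ such that all systems $\Sigma_e$, $e\in\N$, are gyroscopic and iISS, and the following statements hold.
\begin{enumerate}
\item[(a)] $\Sigma_e$ is ISS if and only if program $e$ halts on every input.
\item[(b)] ISS of bilinear systems with integer matrices is $\Pi_2$-complete. It remains so for gyroscopic iISS systems with these $n$ and $m$.
\item[(c)] For every computable $g:\N\to\N$ there is $e\in\N$ such that $\Sigma_e$ is ISS and $\Gamma(R)\ge g(R)$ for all sufficiently large $R\in\N$.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:real} to the polynomial of Lemma~\ref{lem:tm}. The matrices $A_0+eA_1$ are Hurwitz, so all $\Sigma_e$ are iISS by \cite{Son98,MiI16}.

(a) By Lemma~\ref{lem:tm}, the recurrence \eqref{rec} has a bounded infinite solution exactly when some $H(e,j)$ has an immortal configuration. This happens exactly when program $e$ fails to halt on some input.

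(b) In view of (a), it remains to show that ISS is a $\Pi_2$ property. By Proposition~\ref{prop:iss}, ISS means that for every $R\in\N$ system \eqref{hom} is exponentially stable, uniformly over inputs with values in $[-R,R]^m$. By \cite{MoP89}, this holds for a given $R$ if and only if some positive definite homogeneous polynomial has a negative definite derivative along each of the $2^m$ vertex systems. For each degree, the existence of such a polynomial is decidable by Tarski's theorem. So ISS has the form ``for every $R$ there is a degree for which a decidable condition holds''.

(c) We may assume that $g$ is nondecreasing. By Lemma~\ref{lem:tm}(b) and Proposition~\ref{prop:real}(c) there is a computable function $R(e,j)\in\N$, strictly increasing in $j$, with the following property: if $H(e,j)$ has a run of $L+1$ steps, then $\Gamma(R(e,j))\ge L$ for the system $\Sigma_e$.

By the recursion theorem there is a program $e$ which acts on input $j$ as follows. It computes $L_j=g(R(e,j+1))$ and tests whether $H(e,j)$ has a run of $L_j+1$ steps. This is a finite test, since such a run visits only finitely many cells. The program halts if the answer is yes, and loops forever otherwise.

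If the answer were no, then $H(e,j)$ would have no immortal configuration although $e$ does not halt on $j$. This is impossible. So the answer is yes for all $j$, and $\Sigma_e$ is ISS by (a). For $R(e,j)\le R\le R(e,j+1)$ we obtain $\Gamma(R)\ge L_j\ge g(R)$.
\end{proof}

\begin{remark}
Consider any class of finite certificates which can be checked by an algorithm and which imply ISS, for instance feasible linear matrix inequalities from a computable hierarchy. The certified systems form a recursively enumerable set. So some $\Sigma_e$ is ISS and has no certificate in the class. The same argument applies to certificates for the failure of ISS.
\end{remark}

\section{An example}\label{sec:example}

The dimension in Theorem~\ref{thm:pi2} is large, and we have not estimated it. With real coefficients, fragility of ISS and arbitrarily large gains already occur in a small system. For $\theta\in(1,2]$ put $\omega_1=1$ and $\omega_2=\theta$, and consider two oscillators coupled to one damper:
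\begin{equation}\label{osc}
\begin{gathered}
\dot q_j=\omega_jp_j+u_jy,\qquad\dot p_j=-\omega_jq_j-y,\qquad j=1,2,\\
\dot y=-y+p_1+p_2-u_1q_1-u_2q_2.
\end{gathered}
\end{equation}

\begin{proposition}\label{prop:osc}
System \eqref{osc} is iISS for every $\theta\in(1,2]$. It is ISS if and only if $\theta$ is irrational. If $a,b$ are positive integers and $0<|b\theta-a|\le1/4$, then
\begin{equation}\label{dioph}
\Gamma(12b)\ge\frac{\pi}{8|b\theta-a|}.
\end{equation}
\end{proposition}

\begin{proof}
The system is gyroscopic. Its lossless solutions are given by $y=0$ and
\[
q_j=\rho_j\sin(\omega_jt+\psi_j),\qquad p_j=\rho_j\cos(\omega_jt+\psi_j),\qquad p_1+p_2=u_1q_1+u_2q_2,
\]
where $\rho_j\ge0$ and $\rho_1+\rho_2>0$. For $u=0$ there are none, since $\theta\ne1$. So $A$ is Hurwitz and the system is iISS.

Let $\theta$ be irrational. A lossless solution on $\R_+$ with bounded input would satisfy $|p_1+p_2|\le\|u\||q|$ at all times. By Kronecker's theorem there are times at which both phases tend to $0$ modulo $2\pi$. Along these times $q\to0$ and $p_1+p_2\to\rho_1+\rho_2>0$, a contradiction. So the system is ISS by Lemma~\ref{lem:loss}.

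Now let $\theta$ be arbitrary and $\eps=|b\theta-a|\le1/4$. Take $\rho_1=\rho_2=1$, $\psi_1=0$ and $\psi_2=\pi/(2b)$. Let $0\le t\le\pi/(8\eps)$, with no upper restriction if $\eps=0$. If $k\pi$ is a multiple of $\pi$ nearest to $t$, then $k\eps\le1/4$. So $\theta k\pi+\psi_2$ differs by at most $\pi/(4b)$ from an odd multiple of $\pi/(2b)$, and its distance from $\pi\Z$ is at least $\pi/(4b)$.

It follows that the distances $\delta_1,\delta_2$ of the two phases at time $t$ from $\pi\Z$ satisfy $2\delta_1+\delta_2\ge\pi/(4b)$. Hence
\[
|q(t)|\ge\frac2\pi\max(\delta_1,\delta_2)\ge\frac1{6b}.
\]
The input $u=(p_1+p_2)q/|q|^2$ makes the solution lossless and satisfies $|u|\le12b$. For $\eps>0$ this gives \eqref{dioph} by \eqref{gainlow}. For rational $\theta$ we can take $\eps=0$, and the system is not ISS.
\end{proof}

Thus ISS and its failure are both dense on a line segment of iISS systems. Two copies of \eqref{osc} give gains of arbitrary growth, in contrast with the polynomial gains of Corollary~\ref{cor:fin}.

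\begin{theorem}\label{thm:gain}
For every nondecreasing $g:\R_+\to\R_+$ there is a gyroscopic ISS system with real matrices, $n=10$ and $m=2$, such that $\Gamma(R)\ge g(R)$ for all $R\ge24$. The corresponding systems \eqref{dist} satisfy one iISS estimate which does not depend on $g$.
\end{theorem}

\begin{proof}
Put $k_1=1$ and $k_2=2$. For $j\ge1$ choose recursively integers $k_{j+2}>k_{j+1}$ such that
\[
2^{k_{j+2}-k_j}\ge8(j+g_j),\qquad\text{where }g_j=g(12\cdot2^{k_{j+1}}).
\]
The numbers
\[
\theta_1=1+\sum_{j\text{ odd}}2^{-k_j},\qquad\theta_2=1+\sum_{j\text{ even}}2^{-k_j}
\]
lie in $[5/4,2]$. They are irrational, since their binary expansions do not terminate and have unbounded gaps. Take the direct sum of the systems \eqref{osc} with these two parameters, driven by the same input. It is ISS by Propositions~\ref{prop:iss} and~\ref{prop:osc}.

Given $j$, let $b=2^{k_j}$ and let $\theta$ be the parameter whose series contains $2^{-k_j}$. For a suitable positive integer $a$,
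\[
0<b\theta-a\le2^{1+k_j-k_{j+2}}\le\frac1{4(j+g_j)}.
\]
By \eqref{dioph}, $\Gamma(12\cdot2^{k_j})\ge g_j$. Hence $\Gamma(R)\ge g(R)$ for $12\cdot2^{k_j}\le R\le12\cdot2^{k_{j+1}}$, and these intervals cover $[24,\infty)$.

The drift matrices for parameters in $[5/4,2]$ form a compact set of Hurwitz matrices, so they share a bound $\|e^{tA}\|\le Me^{-\lambda t}$. The iISS estimate derived in \cite[Section 4.2]{MiI16} depends only on $M$, $\lambda$ and the norms of the input operators.
\end{proof}

\section{Conclusion}\label{sec:concl}

Integral ISS of a bilinear system with bounded input operators is decided by its free dynamics. Under Assumptions~\ref{ass:comp} and~\ref{ass:rot}, ISS requires exactly one further property, namely a cascade structure. In that case bounded inputs cannot worsen the exponential decay rate. Once skew-symmetric input matrices are admitted, ISS of systems with integer matrices becomes $\Pi_2$-complete, and an iISS estimate puts no bound on the ISS gain.

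We do not know whether Theorem~\ref{thm:cascade} extends to admissible unbounded input operators, or what should replace it without compactness. The smallest dimension and the smallest number of inputs for which Theorems~\ref{thm:pi2} and~\ref{thm:gain} hold are also left open.

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:cc}}\label{app:cc}

Let $Q_0$ be the closure of $\{Kx:K\in\mathcal M,\ \|x\|\le1\}$. By a lemma of Grothendieck, see \cite[Section 1.e]{LiT77}, there is a compact absolutely convex set $Q\supset Q_0$ such that $Q_0$ is compact in the Banach space $Z=\operatorname{span}Q$ with unit ball $Q$.

Let $\mathcal Q$ be the set of operators in $L(X)$ which map the unit ball into $Q_0$. It contains $\mathcal M$ and its strong limits. Each $K\in\mathcal Q$ is compact and has norm at most one as an operator from $X$ to $Z$. So $K$ and $K|_Z\in L(Z)$ are compact and have the same nonzero eigenvalues, and hence the same spectral radius. The same is true of products of elements of $\mathcal Q$.

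The maps $K|_Q$, $K\in\mathcal Q$, are $1$-Lipschitz from the compact space $(Q,\|\cdot\|_X)$ into a fixed compact subset of $Z$. By the Arzel\`a--Ascoli theorem, $\{K|_Z:K\in\mathcal Q\}$ is norm precompact in $L(Z)$.

In (a), the only possible cluster point of $K_j|_Z$ is $K|_Z$. Thus $K_j|_Z\to K|_Z$ in norm, and (F1) applies. In (b), fact (F4) gives \eqref{jqn} in $L(Z)$. It remains to note that $\|K_l\cdots K_1\|_{L(X)}\le c\|K_l\cdots K_2\|_{L(Z)}$, where $c$ is the norm of the embedding $Z\subset X$. \qed

\subsection{Proof of Lemma~\ref{lem:tm}}\label{app:tm}

Let the tape symbols of $H(e,j)$ be $0,\dots,K-1$, and number its pairs (internal state, scanned symbol) by elements of $\N$. Call $(e,j,K,q,q',\sigma,\tau,\delta)\in\N^8$ a \emph{move} if $H(e,j)$ has $K$ symbols and the following holds: from the pair $q$ the machine writes $\sigma$, shifts its head right ($\delta=0$) or left ($\delta=1$), and is in the pair $q'$ if it finds the symbol $\tau<K$ there.

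The set of moves is decidable. By the Davis--Putnam--Robinson--Matiyasevich theorem \cite{Mat93} there are $k\in\N$ and an integer polynomial $P$ such that a tuple in $\N^8$ is a move if and only if
\[
P(e,j,K,q,q',\sigma,\tau,\delta,w)=0\quad\text{for some }w\in\N^k.
\]

Consider real vectors $a=(j,q,y_0,y_1,v)$ with $v\in\R^{7+k}$. Write $a\to a'$ if $j'=j$, the numbers $y_0,y_1,y_0',y_1'$ lie in $[0,1]$, all entries of $v'$ are nonnegative, and one of the following holds.
\begin{enumerate}
\item[(C)] $(q',y_0',y_1')=(q,y_0,y_1)$, and $v-v'$ is a standard basis vector.
\item[(M)] $v=0$, the vector $v'$ has the form $(j,K,q,q',\sigma,\tau,\delta,w)$ with $\delta\in\{0,1\}$, and
\[
P(e,v')=0,\qquad2Ky_\delta'=2\sigma+y_\delta,\qquad2Ky_{1-\delta}=2\tau+y_{1-\delta}'.
\]
\end{enumerate}

Take an infinite path of this relation. A step (C) lowers the sum of the entries of $v$ by one and leaves them nonnegative, so steps (M) occur infinitely often. Each vector written by a step (M) is counted down to zero before the next such step, and so it has entries in $\N$. Hence $j\in\N$, and the steps (M) describe moves of the single machine $H(e,j)$, each starting from the pair at which the previous one ended.

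The last two equations in (M) push $\sigma$ onto the stack $y_\delta$ and pop $\tau$ from the stack $y_{1-\delta}$. The intervals $[2\tau,2\tau+1]$, $\tau\in\N$, are disjoint, so the popped symbol and the remainder are determined by the value of the stack. By induction, a pop which matches an earlier push returns the pushed symbol and restores the earlier value. Thus, whenever the head returns to a cell, it finds the symbol last written there. Assign to each visited cell the symbol found on the first visit, and fill the other cells arbitrarily. Together with the initial pair this is an immortal configuration of $H(e,j)$.

Conversely, take a run of $H(e,j)$ with $L\le\infty$ steps. Encode the half-tapes to the left and to the right of the head by $y_0$ and $y_1$, using $\sum_{i\ge1}2\tau_i(2K)^{-i}\in[0,1]$ for the symbols $\tau_1,\tau_2,\dots$ read outwards. For each of the finitely many moves of $H(e,j)$, fix a witness $w$ by exhaustive search. Start with $v=0$, and represent each step of the machine by a step (M) followed by a countdown. This gives a path with at least $L$ steps, whose coordinates have a bound computable from $(e,j)$.

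Finally, the relation $a\to a'$ has the form $\bigvee_i\bigwedge_l\{P_{il}(e,a,a')\ge0\}$ with finitely many integer polynomials $P_{il}$. Append further coordinates $s_l$ to $a$, and put
\[
G=\prod_i\sum_l\big(P_{il}-(s_l')^2\big)^2.
\]
Every solution of \eqref{rec} projects to a path. Every path lifts to a solution: start with $s_l=0$, and take $s_l'=\sqrt{P_{il}}$ for an index $i$ valid at the given step. The lifted coordinates again have a computable bound. This proves (a) and (b). \qed

\begin{thebibliography}{99}

\bibitem{AgL01} A.~A. Agrachev and D.~Liberzon, Lie-algebraic stability criteria for switched systems, \emph{SIAM J. Control Optim.} 40 (2001), 253--269.

\bibitem{Ans71} P.~M. Anselone, \emph{Collectively Compact Operator Approximation Theory and Applications to Integral Equations}, Prentice-Hall, 1971.

\bibitem{APS26} S.~Arora, P.~Preu{\ss}ler and F.~Schwenninger, ISS and integral ISS coincide for linear systems with bounded inputs, arXiv:2609.40348.

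\bibitem{Aup91} B.~Aupetit, \emph{A Primer on Spectral Theory}, Springer, 1991.

\bibitem{BaM26} P.~Bachmann and A.~Mironchenko, Converse Lyapunov theorem for input-to-state stability of infinite-dimensional systems, arXiv:2611.12601.

\bibitem{BJN16} M.~Balde, P.~Jouan and S.~Naciri, Stability of uniformly bounded switched systems and observability, \emph{Acta Appl. Math.} 144 (2016), 55--75.

\bibitem{BBK01} V.~D. Blondel, O.~Bournez, P.~Koiran, C.~H. Papadimitriou and J.~N. Tsitsiklis, Deciding stability and mortality of piecewise affine dynamical systems, \emph{Theoret. Comput. Sci.} 255 (2001), 687--696.

\bibitem{BlT00} V.~D. Blondel and J.~N. Tsitsiklis, The boundedness of all products of a pair of matrices is undecidable, \emph{Systems Control Lett.} 41 (2000), 135--140.

\bibitem{Bra95} M.~S. Branicky, Universal computation and other capabilities of hybrid and continuous dynamical systems, \emph{Theoret. Comput. Sci.} 138 (1995), 67--100.

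\bibitem{CAI14} A.~Chaillet, D.~Angeli and H.~Ito, Combining iISS and ISS with respect to small inputs: the strong iISS property, \emph{IEEE Trans. Automat. Control} 59 (2014), 2518--2524.

\bibitem{Hoo66} P.~K. Hooper, The undecidability of the Turing machine immortality problem, \emph{J. Symbolic Logic} 31 (1966), 219--234.

\bibitem{HJS22} R.~Hosfeld, B.~Jacob and F.~Schwenninger, Integral input-to-state stability of unbounded bilinear control systems, \emph{Math. Control Signals Systems} 34 (2022), 273--295.

\bibitem{Kor26} M.~Korda, Lyapunov stability of polynomial vector fields is undecidable, arXiv:2609.22058.

\bibitem{LiT77} J.~Lindenstrauss and L.~Tzafriri, \emph{Classical Banach Spaces I}, Springer, 1977.

\bibitem{Mat93} Yu.~V. Matiyasevich, \emph{Hilbert's Tenth Problem}, MIT Press, 1993.

\bibitem{MiI16} A.~Mironchenko and H.~Ito, Characterizations of integral input-to-state stability for bilinear systems in infinite dimensions, \emph{Math. Control Relat. Fields} 6 (2016), 447--466; arXiv:1406.2458.

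\bibitem{MiP20} A.~Mironchenko and C.~Prieur, Input-to-state stability of infinite-dimensional systems: recent results and open questions, \emph{SIAM Rev.} 62 (2020), 529--614.

\bibitem{MoP89} A.~P. Molchanov and Ye.~S. Pyatnitskiy, Criteria of asymptotic stability of differential and difference inclusions encountered in control theory, \emph{Systems Control Lett.} 13 (1989), 59--64.

\bibitem{RaR00} H.~Radjavi and P.~Rosenthal, \emph{Simultaneous Triangularization}, Springer, 2000.

\bibitem{Ran95} T.~Ransford, \emph{Potential Theory in the Complex Plane}, Cambridge University Press, 1995.

\bibitem{Rog67} H.~Rogers, \emph{Theory of Recursive Functions and Effective Computability}, McGraw-Hill, 1967.

\bibitem{SLL26} I.~O. Shevchenko, J.~Liu and X.~Liu, Global asymptotic stability of homogeneous polynomial vector fields is undecidable, arXiv:2610.12434.

\bibitem{ShT00} V.~S. Shulman and Yu.~V. Turovskii, Joint spectral radius, operator semigroups, and a problem of W.~Wojty\'nski, \emph{J. Funct. Anal.} 177 (2000), 383--441.

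\bibitem{Son89} E.~D. Sontag, Smooth stabilization implies coprime factorization, \emph{IEEE Trans. Automat. Control} 34 (1989), 435--443.

\bibitem{Son98} E.~D. Sontag, Comments on integral variants of ISS, \emph{Systems Control Lett.} 34 (1998), 93--100.

\bibitem{Tur99} Yu.~V. Turovskii, Volterra semigroups have invariant subspaces, \emph{J. Funct. Anal.} 162 (1999), 313--322.

\bibitem{USS27} \emph{Uniform stability of continuous-time switched linear systems is undecidable}, preprint, arXiv:2612.44214.

\end{thebibliography}

\end{document}
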